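# An Exact Certificate and the Optimal Rate for Stochastic Training under Jacobian Uncertainty

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Momentum is a standard tool in neural network training, but its sharpest guarantees concern a fixed quadratic loss. Training departs from that setting in two ways: gradients come from minibatches, and the network Jacobian changes between steps.

Bao, Simpson-Porco and Grosse capture both effects in one robust control model. The Jacobian at step $k$ is $J_k=(I+M_k)J(I+N_k)^\top$, where $M_k$ and $N_k$ are unknown and bounded in norm. Their main result (Theorem 3 of Bao et al.) is a linear matrix inequality (LMI) that certifies a mean-square convergence rate. Solving it numerically, they find Nesterov's accelerated gradient (NAG) more robust than heavy-ball momentum (HB).

That theorem has three limitations. First, it concerns a truncated system: second-order terms in $M_k,N_k$ are dropped, and perturbing the noise terms is left as an open problem. Second, the condition is only sufficient, so it cannot show that one optimizer is slower than another. Third, it certifies no optimizer at all once the bound on $N_k$ reaches $\kappa^{-1/2}$, where $\kappa$ is the condition number (Section 2.2).

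In this work, we remove these limitations and determine the best rate that the model allows.

1. We give an LMI for the untruncated system, with the perturbation also acting on the noise. It is necessary and sufficient for a rate that holds for all multiplicities of the singular values and all noise with the given second moments (Theorem 1).
2. For perturbations of size $\delta$ and minibatch noise of relative variance $\gamma$, the best time constant $1/(1-\rho)$ over all linear time-invariant (LTI) optimizers is, up to absolute constants,
$$(1+\gamma)\min\{\kappa,\ \sqrt\kappa+\delta^2\kappa^{3/2}\}.$$
It is attained by SGD or by a momentum method with a longer look-ahead than NAG (Theorem 2).
3. We find the perturbation sizes at which HB and NAG lose acceleration (Theorem 3).

In full-batch training, the thresholds have the following orders.

| Optimizer, best tuning | Time constant $\sqrt\kappa$ holds up to | No acceleration from |
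|---|---|---|
| HB | $\delta\asymp\kappa^{-3/4}$ | $\delta\asymp\kappa^{-1/2}$ |
| NAG | $\delta\asymp\kappa^{-1/2}$ | $\delta\asymp\kappa^{-1/2}$ |
| Best LTI optimizer | $\delta\asymp\kappa^{-1/2}$ | $\delta\asymp\kappa^{-1/4}$ |

Our scope is asymptotic rates within the uncertainty model of Bao et al. We do not claim that a particular network obeys this model. The lower bounds cover optimizers with constant hyperparameters, and do not address schedules or adaptive methods.

## 2 Background

Section 2.1 describes the model, and Section 2.2 examines the existing certificate. Notation is listed in Appendix A. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.1 Problem setup

Following Bao et al., we place the minimizer at the origin and project the outputs onto the left singular vectors of the Jacobian. This leaves an invertible matrix $J\in\mathbb R^{d\times d}$, with Hessian $H=J^\top J$. Each of the $m$ training points is represented by a vector $u_j\in\mathbb R^d$, and $\sum_ju_ju_j^\top=I$.

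**Combined system.** An optimizer with state $\xi_k\in\mathbb R^n$ evolves by
$$\theta_k=\bar C\xi_k,\qquad y_k=J_k\theta_k,\qquad g_k=J_k^\top(y_k+\nu_k),\qquad \xi_{k+1}=\bar A\xi_k+\bar Bg_k,\tag{1}$$
$$J_k=(I+M_k)J(I+N_k)^\top,\qquad \|M_k\|\le\delta_M,\quad\|N_k\|\le\delta_N.\tag{2}$$
The loss is $\frac12\|y_k\|^2$. With batch size $\mathcal B$, independent $b_k^{(j)}\sim\mathrm{Ber}(\mathcal B/m)$, and independent centered label noise $\varepsilon_k$ of covariance $I/\mathcal B$, the noise is
$$\nu_k=\sum_{j=1}^m\Big(\frac m{\mathcal B}b_k^{(j)}-1\Big)u_ju_j^\top y_k+\varepsilon_k.\tag{3}$$

**Optimizers.** An *LTI optimizer* has $(\bar A,\bar B,\bar C)=(A\otimes I_d,B\otimes I_d,C\otimes I_d)$, with $A$ of any finite size. Its transfer function $G(z)=-C(zI-A)^{-1}B$ must have a pole at $z=1$, which is what allows it to find a minimizer at an unknown location. A standard example (Lessard et al., 2016) is
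$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\eta g_k,\qquad\theta_k=x_k+\alpha(x_k-x_{k-1}),\tag{4}$$
with $\eta>0$ and $0\le\beta<1$. The look-ahead is $\alpha=0$ for HB and $\alpha=\beta$ for NAG. Both reduce to SGD when $\beta=0$.

### 2.2 The first-order certificate

Bao et al. replace $J_k^\top J_k$ by
$$H+J^\top(M_k+M_k^\top)J+N_kH+HN_k^\top\tag{5}$$
and keep the nominal $J$ in the noise terms. The truncation matters in both directions.

**It can rule out convergent optimizers.** Let $H$ have extreme eigenvalues $1/\kappa<1$ and $1$, with unit eigenvectors $\hat s$ and $\hat f$. For $M_k=0$ and $N_k=\kappa^{-1/2}\hat s\hat f^\top$, the matrix (5) annihilates $\hat s-\kappa^{-1/2}\hat f$. Since $A$ has eigenvalue $1$, the truncated mean dynamics has a nonzero fixed point. Their LMI is therefore infeasible for every LTI optimizer when $\delta_N\ge\kappa^{-1/2}$.

**It can accept divergent optimizers.** Take $d=1$, $H=1$, $\delta_M=0$, $\delta_N=1/4$, and full-batch gradient descent with $\eta=1.3$. The truncated system contracts by a factor of at most $0.95$. In (1), the choice $N_k=1/4$ multiplies the iterate by $1-1.3\cdot25/16<-1$.

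## 3 Framework for certifying the exact convergence rate

Section 3.1 specifies the systems to be certified. Section 3.2 describes the perturbations by quadratic constraints, and Section 3.3 states the certificate.

### 3.1 A model for noise and multiplicity

We allow each singular value of $J$ to be repeated $r$ times. At *multiplicity* $r$, every signal in (1) is a matrix with $r$ columns. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\|X\|_P^2=\langle X,PX\rangle$. The matrices $J,\bar A,\bar B,\bar C$ act from the left, while $M_k,N_k$ are arbitrary linear operators on $\mathbb R^{d\times r}$ obeying the norm bounds. This is system (1) for the Jacobian $J\otimes I_r$.

Let $\mathbb E_k$ denote expectation given the past. Fix $\Sigma\succeq0$ and a linear map $\mathcal Q$ on symmetric $d\times d$ matrices that preserves positive semidefiniteness.

**Assumption 1.** *The perturbations $M_k,N_k$ are determined by the past, $\mathbb E_k\nu_k=0$, and*
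$$\mathbb E_k\|\nu_k\|_Z^2\le\|y_k\|^2_{\mathcal Q(Z)}+\operatorname{tr}(Z\Sigma)\qquad\text{for all }Z\succeq0.$$

The noise (3) satisfies this with equality, for $\Sigma=I/\mathcal B$ and
$$\mathcal Q(Z)=\Big(\frac m{\mathcal B}-1\Big)\sum_j(u_j^\top Zu_j)\,u_ju_j^\top.$$
Drawing each batch without replacement gives instead $\mathcal Q(Z)=\frac{m-\mathcal B}{\mathcal B(m-1)}\big(m\sum_j(u_j^\top Zu_j)u_ju_j^\top-Z\big)$.

### 3.2 Quadratic constraints for a perturbation and its transpose

We follow the signal through the factors of $J_k$ one at a time. For free variables $\chi=(\xi,p_1,\dots,p_4)$ and $\psi=(\nu,p_5,p_6)$, define
$$
\begin{aligned}
&q_1=\bar C\xi,\qquad q_2=J(q_1+p_1),\qquad q_3=q_2+p_2,\qquad q_4=J^\top(q_3+p_3),\\
&q_5=\nu,\qquad q_6=J^\top(q_5+p_5),\\
&\xi^+=\bar A\xi+\bar B(q_4+p_4),\qquad \xi^\circ=\bar B(q_6+p_6).
\end{aligned}\tag{6}
$$
Along a trajectory, take $\xi=\xi_k$, $\nu=\nu_k$ and
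$$p_1=N_k^\top q_1,\quad p_2=M_kq_2,\quad p_3=M_k^\top q_3,\quad p_4=N_kq_4,\quad p_5=M_k^\top q_5,\quad p_6=N_kq_6.\tag{7}$$
Then $q_1=\theta_k$, $q_3=y_k$ and $\xi_{k+1}=\xi^++\xi^\circ$.

Put $\delta_1=\delta_4=\delta_6=\delta_N$ and $\delta_2=\delta_3=\delta_5=\delta_M$. Equation (7) implies
$$
\begin{aligned}
\phi_l&:=\delta_l^2\|q_l\|^2-\|p_l\|^2\ge0\qquad(l=1,\dots,6),\\
\phi_7&:=\langle p_1,q_4\rangle-\langle q_1,p_4\rangle=0,\\
\phi_8&:=\langle p_2,q_3\rangle-\langle q_2,p_3\rangle=0.
\end{aligned}\tag{8}
$$
The two equalities record that the backward pass uses the transpose of the forward Jacobian. Bao et al. treat $N_k$ and $N_k^\top$ as unrelated blocks, so their LMI has no such constraints.

### 3.3 Certifying convergence of the combined system

Define two quadratic forms, of sizes $n+4d$ and $3d$:
$$
\begin{aligned}
\Phi_1(\chi)&=\|\xi^+\|_P^2-\rho^2\|\xi\|_P^2+\|q_3\|^2_{\mathcal Q(Z)}+\sum_{l\in\{1,2,3,4,7,8\}}\tau_l\phi_l,\\
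\Phi_2(\psi)&=\|\xi^\circ\|_P^2-\|\nu\|_Z^2+\tau_5\phi_5+\tau_6\phi_6.
\end{aligned}
$$
For fixed $\rho$, the following is an LMI in $(P,Z,\tau)$:
$$\Phi_1\prec0,\quad\Phi_2\prec0,\quad P\succ0,\quad Z\succeq0,\quad\tau_1,\dots,\tau_6\ge0,\quad\tau_7,\tau_8\in\mathbb R.\tag{9}$$

**Theorem 1 (Exact convergence rate of the combined system).** *Let $\rho>0$.*

*(a) If (9) is feasible, then at every multiplicity, every trajectory of (1)–(2) obeying Assumption 1 satisfies*
$$\mathbb E\|\xi_k\|_P^2\le\rho^{2k}\|\xi_0\|_P^2+\operatorname{tr}(Z\Sigma)\sum_{j<k}\rho^{2j}.$$

*(b) If (9) is infeasible, then at every multiplicity $r\ge2n+7d$ there is such a trajectory, with $\Sigma=0$ and $\xi_0\ne0$, for which $\|\xi_k\|\ge\rho^k\|\xi_0\|$ surely for all $k$. If $\mathcal Q=0$, this trajectory is deterministic.*

The proof is in Appendix C. The loss is at most a constant times $\|\xi_k\|_P^2$, so part (a) also bounds the expected loss and, for $\rho<1$, its noise floor.

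By part (b), the infimum of the feasible $\rho$ is the true worst-case rate over all multiplicities and all noise obeying Assumption 1. No other method of proof can certify a better rate for this family. We do not claim necessity for $r=1$ with the particular noise (3).

## 4 Optimal rates

We now optimize over the optimizer. Fix $\kappa\ge16$, $0\le\delta\le1/2$ and $\gamma\ge0$. Let $\mathcal P(\kappa,\delta,\gamma)$ be the class of systems (1)–(2), in any dimension, with perturbations determined by the past and
$$\kappa^{-1}I\preceq H\preceq I,\qquad\delta_M=\delta_N=\delta,\qquad\mathbb E_k\nu_k=0,\qquad\mathbb E_k\|\nu_k\|^2\le\gamma\|y_k\|^2.$$
Without label noise, (3) qualifies with $\gamma=(m/\mathcal B-1)\max_j\|u_j\|^2$.

An optimizer *has rate* $\rho\in(0,1)$ on this class if every trajectory satisfies $\mathbb E\|\xi_k\|^2=O(\rho^{2k})$. By Theorem 1(b), the LMI then certifies every larger $\rho$ on each instance with $\mathcal Q(I)\preceq\gamma I$. Theorem 1(a) then restores the label noise.

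Let $T_\star$ be the infimum of $1/(1-\rho)$ over all LTI optimizers and their rates. Define $T_{\rm HB}$ and $T_{\rm NAG}$ by restricting to all tunings of these two methods.

### 4.1 All LTI optimizers

> **Insight 1:** acceleration is possible up to $\delta\asymp\kappa^{-1/4}$ and no further. One momentum buffer suffices, if the look-ahead grows with the noise and the uncertainty.

**Theorem 2 (Optimal rate).** *Let $\kappa_1=1+\delta^2\kappa$. Then*
$$T_\star\asymp(1+\gamma)\min\{\kappa,\ \kappa_1\sqrt\kappa\}.$$
*The first term is attained by SGD with $\eta=1/(6(1+\gamma))$. For a small absolute constant $c>0$, the second is attained by (4) with*
$$1-\beta=\frac1{(1+\gamma)\sqrt\kappa},\qquad\alpha=\frac{(1+\gamma)\kappa_1}{c^2},\qquad\eta=\frac{c^3}{(1+\gamma)^2\kappa_1}.\tag{10}$$

The lower bound combines two effects of $N_k$. It can add a varying curvature of up to $\delta^2$ to a flat direction. It can also drive the sharp directions periodically, so that their response cancels the gradient in a flat direction.

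### 4.2 Heavy-ball momentum and NAG

> **Insight 2:** NAG keeps full acceleration under perturbations larger than HB tolerates by a factor of order $\kappa^{1/4}$. It then loses all acceleration within a constant factor of $\delta$.

**Theorem 3 (Rates of HB and NAG).** *Let $\gamma=0$. There is an absolute constant $c>0$ such that*
$$T_{\rm HB}\asymp\min\{\kappa,\ \sqrt\kappa+\delta^2\kappa^2\},\qquad T_{\rm NAG}\asymp\begin{cases}\sqrt\kappa,&\delta\le c\kappa^{-1/2},\\ \kappa,&\delta\ge3\kappa^{-1/2}.\end{cases}$$

Both theorems are proved in Appendix C. Their lower bounds use only $M_k=0$, with full batches or the Bernoulli minibatches of (3). They therefore hold for every $\delta_M\le\delta_N=\delta$.

Theorem 3 proves a worst-case form of Insight 3 of Bao et al., and also shows its limit. At $\delta=3\kappa^{-1/2}$, no tuning of HB or NAG improves on the order of gradient descent, while (10) still achieves $\sqrt\kappa$.

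## 5 Related work on the comparison of HB and NAG

**Minibatch noise with a fixed Jacobian.** Kidambi et al. (2018) studied the failure of classical momentum to improve on SGD with single samples. Bollapragada et al. (2025), Garg & Dereziński (2026), Morwani et al. (2026) and Wang et al. (2026) analyze how acceleration and stability depend on batch size. A third parameter is known to restore acceleration under noise (Jain et al., 2018; Liu & Belkin, 2020; Gupta et al., 2024). At $\delta=0$, our upper bound is of this known kind. What is new in Theorem 2 is the sharp dependence on $\delta$, jointly with $\gamma$.

**Control interpretations.** Hu & Lessard (2017) explain the difference between HB and NAG through their frequency responses, and Bao et al. support this with numerical certificates. Theorem 3 supplies the lower bounds, over all tunings, that a separation requires.

## 6 Other related work

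The LMI analysis of optimizers is due to Lessard et al. (2016). Exact mean-square tests are known for purely stochastic uncertainty (Bamieh & Filo, 2018; Moussa et al., 2026). For deterministic uncertainty, scaled tests become exact under dynamic perturbations (Megretski & Treil, 1993) or after enlarging multiplicities (Bercovici et al., 1994).

The closest precedent for Theorem 1(b) is Van Scoy & Lessard (2019). From them we take the idea of factoring a dual solution and advancing it by an orthogonal matrix. Their trajectories in general satisfy constraints summed over time. Ours use extra dimensions, as in performance estimation (Taylor et al., 2017), to satisfy the constraints at every step and in the presence of noise. Lemma 1 below follows from Parrott (1978), and is a special case of the interpolation conditions of Bousselmi et al. (2024).

Lessard & Seiler (2019) showed that no LTI method accelerates when only a sector bound on the gradient is known. Ugrinovskii et al. (2023) and Wu et al. (2024) derived the $\sqrt\kappa$ lower bound for quadratics from gain margins, and we follow their complex-analytic viewpoint. Vasin & Gasnikov (2026) use complex spectra and conformal maps to prove lower bounds under relative gradient error.

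Under relative error $\epsilon\le1/3$, Vasin et al. (2026) obtain the time constant $O(\sqrt\kappa+\epsilon^2\kappa)$. The perturbation (2) can cause a relative error of $\delta\kappa$. Their guarantee thus gives full acceleration here only for $\delta\lesssim\kappa^{-5/4}$, compared with the sharp threshold $\kappa^{-1/2}$ of Theorem 2.

## References

B. Bamieh and M. Filo. An input-output approach to structured stochastic uncertainty. arXiv:1806.07473, 2018.

X. Bao, J. W. Simpson-Porco, and R. Grosse. A robust control framework for stochastic neural network training. Manuscript.

H. Bercovici, C. Foias, P. Khargonekar, and A. Tannenbaum. On a lifting theorem for the structured singular value. *J. Math. Anal. Appl.*, 1994.

R. Bollapragada, T. Chen, and R. Ward. On the fast convergence of minibatch heavy ball momentum. *IMA J. Numer. Anal.*, 2025.

N. Bousselmi, J. Hendrickx, and F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM J. Optim.*, 2024.

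S. Garg and M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.

K. Gupta, J. Siegel, and S. Wojtowytsch. Nesterov acceleration despite very noisy gradients. *NeurIPS*, 2024.

B. Hu and L. Lessard. Control interpretations for first-order optimization methods. *ACC*, 2017.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ITA*, 2018.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

L. Lessard and P. Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. arXiv:1904.09046, 2019.

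C. Liu and M. Belkin. Accelerating SGD with momentum for over-parameterized learning. *ICLR*, 2020.

A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 1993.

D. Morwani, A. Meterez, P. Nair, and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

K. Moussa, D. Peaucelle, Y. Hosoe, and M. Fiacchini. Linear stochastic systems with i.i.d. uncertainties: exact covariance characterization, stability analysis and state-feedback design. arXiv:2608.07028, 2026.

S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 1978.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

V. Ugrinovskii, I. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. arXiv:2305.06593, 2023.

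B. Van Scoy and L. Lessard. Integral quadratic constraints: exact convergence rates and worst-case trajectories. arXiv:1903.07668, 2019.

A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

A. Vasin, A. Tyurin, and A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.

J.-N. Wang, Z. Huang, K. Li, Z. Wang, and L. Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.

W. Wu, J. Chen, M. Jovanović, and T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

## A Table of notations

| Symbol | Description |
|---|---|
| $d,\ m,\ n,\ r$ | Number of parameters, number of data points, state dimension, multiplicity |
| $\kappa,\ \mu$ | Condition number, and $\mu=1/\kappa$ |
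| $\delta,\ \kappa_1$ | Perturbation bound, and $\kappa_1=1+\delta^2\kappa$ |
| $\gamma,\ \Gamma$ | Relative noise variance, and $\Gamma=1+\gamma$ |
| $\eta,\ \alpha,\ \beta,\ a$ | Learning rate, look-ahead, momentum, and $a=1-\beta$ |
| $G,\ S$ | Transfer function of the optimizer, and $S=1/(1+G)$ |
| $\mathbb D[x,x']$ | Closed disk in $\mathbb C$ with diameter $[x,x']$ |

## B Deferred lemmas

### B.1 Interpolating an operator and its transpose

**Lemma 1.** *Let $p,q,p',q'$ lie in a Euclidean space, with $\|p\|\le\delta\|q\|$, $\|p'\|\le\delta\|q'\|$ and $\langle p,q'\rangle=\langle q,p'\rangle$. Then some operator $\Delta$ with $\|\Delta\|\le\delta$ satisfies $\Delta q=p$ and $\Delta^\top q'=p'$.*

*Proof.* If $q=0$ or $q'=0$, an operator of rank at most one works. Otherwise, take orthonormal bases of the domain and codomain that start with $q/\|q\|$ and $q'/\|q'\|$. The requirements prescribe the first column and first row of $\Delta$. Both have norm at most $\delta$, and they agree in their shared entry.

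Parrott's theorem states that if the first block row and first block column of a $2\times2$ block matrix have norm at most $\delta$, then the remaining block can be chosen so that the whole matrix does. □

### B.2 A Lyapunov function for momentum with look-ahead

By (6) and (7), the deviation of the mean gradient from the nominal gradient is
$$e_k:=J_k^\top y_k-H\theta_k=Hp_1+J^\top(p_2+p_3)+p_4.\tag{11}$$
On $\mathcal P(\kappa,\delta,\gamma)$, the bound $\delta\le1/2$ gives
$$\|q_2\|\le2\|y_k\|,\qquad\|q_1\|\le2\sqrt\kappa\,\|q_2\|\le4\sqrt\kappa\,\|y_k\|,\qquad\|q_4\|\le\tfrac32\|y_k\|.\tag{12}$$

**Lemma 2.** *Consider (4) with $\alpha\ge\beta\ge1/2$, and put $h=\beta(1+2\alpha)\eta$. Suppose that*
$$\epsilon:=18\eta\delta^2\Big(\frac{5\sqrt\kappa}h+\frac3a\Big)^2+\Gamma\eta\Big[(1+\delta)^4\frac\alpha\beta+3(1+\delta)^2\Big(\frac1{\sqrt h}+\frac\delta{\sqrt a}\Big)^2\Big]\le\frac32.$$
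*Then the method has a rate $\rho$ on $\mathcal P(\kappa,\delta,\gamma)$ with*
$$\frac1{1-\rho}\lesssim T_0:=\frac{a\kappa}\eta+\frac1a+\frac{\delta^2\kappa}h+a(1+\alpha)^2.$$

*Proof.* Put $s=x_{k-1}$, $v=x_k-x_{k-1}$ and $\ell=1+\alpha$, and drop the index $k$. Then $\theta=s+\ell v$, and one step maps $(s,v)$ to $(s+v,\beta v-\eta g)$. Let $K=((1-\beta^2)I+hH)^{-1}$, and define $V=V_0+3V_1$ by
$$V_0=a\|s\|^2+2\langle s,v\rangle+\tfrac\alpha\beta\|v\|^2,\qquad V_1=\beta\eta\|s\|^2_{HK}+\|v\|_K^2.$$

*Decrease of $V$.* A superscript $+$ denotes the value after one step. Expanding gives
$$
\begin{aligned}
V_0^+-V_0&=\big(1+\beta-\tfrac\alpha\beta(1-\beta^2)\big)\|v\|^2-2\eta\langle\theta,g\rangle+\tfrac\alpha\beta\eta^2\|g\|^2,\\
V_1^+-V_1&=-\|v\|^2-2\beta\eta\langle v,K(g-H\theta)\rangle+\eta^2\|g\|_K^2.
\end{aligned}
$$
Since $\mathbb E_k\langle\theta,g\rangle=\|y\|^2$, it follows that
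$$\mathbb E_kV^+-V\le-\|v\|^2-2\eta\|y\|^2+6\eta\|v\|\|Ke\|+\eta^2\,\mathbb E_k\big[\tfrac\alpha\beta\|g\|^2+3\|g\|_K^2\big].$$

We have $\|K\|\le1/a$, $\|KH\|\le1/h$ and $\|KJ^\top\|\le1/(2\sqrt{ah})\le\frac14(1/a+1/h)$. Hence (11) and (12) give
$$\|Ke\|\le\delta(5\sqrt\kappa/h+3/a)\|y\|.$$
We bound the cross term by $\frac12\|v\|^2+18\eta^2\|Ke\|^2$. For the last term we use
$$\mathbb E_k\|y+\nu\|^2\le\Gamma\|y\|^2,\qquad\|J_k\|\le(1+\delta)^2,\qquad\|K^{1/2}J_k^\top\|\le(1+\delta)(h^{-1/2}+\delta a^{-1/2}).$$
Together these yield
$$\mathbb E_kV^+-V\le-\tfrac12\|v\|^2-(2-\epsilon)\eta\|y\|^2\le-\tfrac12\big(\|v\|^2+\eta\|y\|^2\big).\tag{13}$$

*Size of $V$.* On the eigenspace of $H$ with eigenvalue $\lambda$, let $D=1-\beta^2+h\lambda$. Since $\alpha\ge\beta$, we have $D\le2a+3\alpha\eta\lambda$. There the matrix of $V$ has off-diagonal entry $1$, and the product of its diagonal entries is
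$$\Big(a+\frac{3\beta\eta\lambda}D\Big)\Big(\frac\alpha\beta+\frac3D\Big)\ge a+\frac{3a+3\alpha\eta\lambda}D>1.$$
So $V$ is positive definite and at most twice its diagonal part:
$$V\lesssim a\|s\|^2+\eta\|s\|_{HK}^2+(\ell+1/a)\|v\|^2.$$
Write $s=q_1-\ell v=(q_1+p_1)-p_1-\ell v$, and note that $\|q_1+p_1\|_H=\|q_2\|$. By (12),
$$\|s\|^2\lesssim\kappa\|y\|^2+\ell^2\|v\|^2,\qquad\|s\|^2_{HK}\lesssim\Big(\frac1a+\frac{\delta^2\kappa}h\Big)\|y\|^2+\frac{\ell^2}h\|v\|^2.$$
Since $\eta\ell^2/h\le2\ell\le a\ell^2+1/a$, we obtain $V\lesssim T_0(\|v\|^2+\eta\|y\|^2)$. By (13), $\mathbb E_kV^+\le(1-c'/T_0)V$ for an absolute constant $c'>0$. □

### B.3 Constraints on every convergent optimizer

**Lemma 3.** *Let an LTI optimizer have rate $\rho$ on $\mathcal P(\kappa,\delta,\gamma)$.*

*(a) If $\zeta\in[\mu,1]\cup\mathbb D[\mu,\mu+\delta^2]$, then $A+\zeta BC$ has spectral radius at most $\rho$, and $1+\zeta G$ has no zero in $|z|>\rho$. In particular, $S$ is holomorphic there, with $S(1)=0$ and $S(\infty)=1$.*

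*(b) If $\delta>0$, then $\operatorname{Re}S(z)>-\mu/\delta^2$ for $|z|\ge1$.*

*(c) For real $x>1$, we have $\lfloor\gamma\rfloor\,|1-S(x)|^2\le1/(x^2-1)$.*

*Proof.* Throughout, $M_k=0$ and $J=H^{1/2}$. Parts (a) and (b) use full batches. Superscripts $s$ and $f$ denote components in the slow and fast eigenspaces of $H$, which have eigenvalues $\mu$ and $1$.

(a) For $\zeta\in[\mu,1]$, take $d=1$, $H=\zeta$ and $N_k=0$.

A point of the disk has the form $\zeta=\mu+\sigma^2e^{i\varphi}\cos\varphi$ with $0\le\sigma\le\delta$. Take $H=\operatorname{diag}(\mu,\mu,1,1)$ and identify the slow plane with $\mathbb C$. At step $k$, choose a slow unit vector $\hat s$ at angle $\varphi$ to $\theta_k^s$, and a fast unit vector $\hat f$ orthogonal to $\theta_k^f$. For $N_k=\sigma\hat s\hat f^\top$,
$$J_k^\top J_k=H+\sigma(\hat s\hat f^\top+\hat f\hat s^\top)+\sigma^2\hat s\hat s^\top,\qquad\text{so}\qquad g_k^s=\zeta\theta_k^s.$$
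The slow part of the state therefore evolves by the complex matrix $A+\zeta BC$, which bounds its spectral radius. The claim about zeros follows from $\det(zI-A-\zeta BC)=\det(zI-A)(1+\zeta G(z))$.

(b) By the minimum principle, it suffices to treat $|z|=1$. If the claim fails at such a $z$, then $\mu+\sigma^2\operatorname{Re}S(z)=0$ for some $0<\sigma\le\delta$. Take $H=\operatorname{diag}(\mu,1,1)$ and identify the fast plane with $\mathbb C$. Let $f_k=\sigma z^k$ in that plane, and let $N_k=\hat sf_k^\top$, where $\hat s$ is the slow unit vector. Then
$$g_k^f=\theta_k^f+f_k\theta_k^s,\qquad g_k^s=\mu\theta_k^s+\langle f_k,g_k^f\rangle.$$

The pole of $G$ gives a real $\xi_*\ne0$ with $A\xi_*=\xi_*$. By (a), $C\xi_*\ne0$, so we normalize $C\xi_*=1$. Set
$$\xi_k^s=\xi_*,\qquad\xi_k^f=(zI-A-BC)^{-1}Bf_k.$$
Since $S(z)=1+C(zI-A-BC)^{-1}B$, we get $g_k^f=S(z)f_k$ and $g_k^s=\mu+\sigma^2\operatorname{Re}S(z)=0$. These states thus form a trajectory that does not tend to zero, a contradiction.

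(c) Use (3) without label noise, with $m=d=\lfloor\gamma\rfloor+1$, $\mathcal B=1$, $H=I$, $N_k=0$, and $u_j$ the standard basis. In each coordinate, $g_k=\theta_k+\nu_k$ and $\mathbb E_k\nu_k^2=\lfloor\gamma\rfloor\theta_k^2$.

Write $S(z)-1=\sum_{j\ge1}t_jz^{-j}$. Then $\theta_k=\mathbb E\theta_k+\sum_{j=1}^kt_j\nu_{k-j}$. Start from $\theta_0\ne0$, so that $X=\sum_k\mathbb E\theta_k^2$ is positive and finite. Orthogonality of the $\nu_k$ gives $X\ge\lfloor\gamma\rfloor X\sum_jt_j^2$. The claim follows from Cauchy–Schwarz and $\sum_{j\ge1}x^{-2j}=1/(x^2-1)$. □

## C Deferred proofs

### Proof of Theorem 1

(a) Summing over columns shows that $\Phi_1,\Phi_2\le0$ at every multiplicity. Along a trajectory, (8) then gives
$$\|\xi^+\|_P^2+\|y_k\|_{\mathcal Q(Z)}^2\le\rho^2\|\xi_k\|_P^2,\qquad\|\xi^\circ\|_P^2\le\|\nu_k\|_Z^2.$$
The term $\xi^+$ is determined by the past, and $\xi^\circ=\bar BJ_k^\top\nu_k$ has conditional mean zero. By Assumption 1,
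$$\mathbb E_k\|\xi_{k+1}\|_P^2=\|\xi^+\|_P^2+\mathbb E_k\|\xi^\circ\|_P^2\le\rho^2\|\xi_k\|_P^2+\operatorname{tr}(Z\Sigma).$$
Iterating proves (a).

(b) *A dual solution.* Let $(P,Z,\tau)$ range over the sign conditions in (9), with $P\succeq0$ allowed. The resulting pairs $(\Phi_1,\Phi_2)$ form a convex cone. It contains no negative definite pair, since otherwise adding a small multiple of $I$ to $P$ would solve (9).

By separation, there are $X_1,X_2\succeq0$, not both zero, with $\operatorname{tr}(X_1\Phi_1)+\operatorname{tr}(X_2\Phi_2)\ge0$ on this cone. Factor $X_1=\chi\chi^\top$ and $X_2=\psi\psi^\top$, where $\chi$ has $n+4d$ columns and $\psi$ has $3d$ columns. Form the matrix-valued signals (6) from $\chi$ and $\psi$. Varying $\tau$, $P$ and $Z$ separately shows that (8) holds, and that
$$\xi^+(\xi^+)^\top+\xi^\circ(\xi^\circ)^\top\succeq\rho^2\xi\xi^\top,\qquad\|\nu\|_Z^2\le\|q_3\|_{\mathcal Q(Z)}^2\quad\text{for all }Z\succeq0.\tag{14}$$
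If $\xi=0$, then (8) forces $p_1,\dots,p_4=0$ in turn. Then (14) gives $\nu=0$, and (8) gives $\psi=0$, a contradiction. Hence $\xi\ne0$.

By Lemma 1, there are operators $M',N'$ on $\mathbb R^{d\times(n+4d)}$ that obey the norm bounds and realize the first four equations of (7). Operators $M'',N''$ of rank at most one on $\mathbb R^{d\times3d}$ realize the last two within the same bounds.

*The trajectory.* Split the $r$ columns into groups of sizes $n+4d$, $3d$ and $r-n-7d\ge n$. Start from $\xi_0=[\xi,0,0]$. We maintain the invariant $\xi_k\xi_k^\top\succeq\rho^{2k}\xi\xi^\top$.

Given the invariant at step $k$, write the difference as $RR^\top$, where $R$ has $r-n-7d$ columns. Matrices $X,Y$ of equal size with $XX^\top=YY^\top$ differ by an orthogonal right factor. Hence $\xi_kO=[\rho^k\xi,0,R]$ for an orthogonal $O$ determined by the past. Right multiplication by $O$ is an isometry that commutes with every left multiplication, so we may work in these coordinates.

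Choose
$$M_k=M'\oplus M''\oplus0,\qquad N_k=N'\oplus N''\oplus0,\qquad\nu_k=\pm[0,\rho^k\nu,0],$$
with a fresh uniform sign. The first block of $y_k$ is $\rho^kq_3$, so (14) gives Assumption 1 with $\Sigma=0$. The first two blocks of $\xi_{k+1}$ are $\rho^k\xi^+$ and $\pm\rho^k\xi^\circ$, so (14) also preserves the invariant.

Taking traces gives $\|\xi_k\|\ge\rho^k\|\xi_0\|$. If $\mathcal Q=0$, then $\nu=0$ and the trajectory is deterministic. □

### Proof of Theorem 2

*Upper bounds.* We have $\|J_k\|^2\le(3/2)^4<6$. By (12), SGD with $\eta=1/(6\Gamma)$ satisfies
$$\mathbb E_k\|\theta_{k+1}\|^2\le\|\theta_k\|^2-(2\eta-6\Gamma\eta^2)\|y_k\|^2\le\Big(1-\frac\eta{16\kappa}\Big)\|\theta_k\|^2.$$
Thus $T_\star\lesssim\Gamma\kappa$.

For (10) with $c\le1$, we have $\alpha\ge1$, $\beta\ge3/4$ and $h\ge\alpha\eta=c/\Gamma$. Therefore
$$\frac{\eta\delta^2\kappa}{h^2}\le c,\qquad\frac{\eta\delta^2}{a^2}\le c^3,\qquad\Gamma\eta\alpha=c,\qquad\frac{\Gamma\eta}h\le c^2,\qquad\frac{\Gamma\eta\delta^2}a\le c^3.$$
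So $\epsilon\lesssim c$ in Lemma 2, and we fix $c$ small enough that $\epsilon\le3/2$. Since $\kappa_1\le\kappa$,
$$T_0\lesssim\Gamma\big(\kappa_1\sqrt\kappa+\sqrt\kappa+\kappa_1+\kappa_1^2/\sqrt\kappa\big)\lesssim\Gamma\kappa_1\sqrt\kappa.$$

*Lower bound.* Let an LTI optimizer have rate $\rho$, and put $T=1/(1-\rho)$. We use two forms of Harnack's inequality for a positive harmonic function $U$:

- On $\{|z|>1\}\cup\{\infty\}$, we have $U(3)\ge U(\infty)/2$.
- On $\{\operatorname{Re}z>\varrho\}$, for real $\varrho<x\le x'$, we have
$$\frac{U(x')}{U(x)}\le\frac{x'-\varrho}{x-\varrho}.\tag{15}$$

*Step 1: omitted values.* Define
$$W=\mu+(1-\mu)S=\frac{1+\mu G}{1+G},\qquad\text{so that}\qquad W(1)=\mu,\quad W(\infty)=1.$$
If $W(z)=w\notin\{\mu,1\}$, then $1+\zeta G(z)=0$ for $\zeta=(\mu-w)/(1-w)$. This Möbius map sends $(-\infty,0]$ into $[\mu,1]$, and $\mathbb D[-\delta^2,0]$ into $\mathbb D[\mu,\mu+\delta^2]$.

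By Lemma 3(a), $W$ omits $(-\infty,0]\cup\mathbb D[-\delta^2,0]$ on $|z|>\rho$. In particular, $\operatorname{Re}\sqrt W$ is positive and harmonic there, and $W$ is positive on $(\rho,\infty)$.

*Step 2: the effect of noise.* Let $x_1=1+2/\max\{1,\lfloor\gamma\rfloor\}$, so that $x_1-1\le6/\Gamma$. We claim that $W(x_1)\ge1/4$. For $\gamma<1$, this is the first Harnack inequality. For $\gamma\ge1$, Lemma 3(c) gives $|1-S(x_1)|\le1/2$, and hence $W(x_1)\ge1/2$.

Applying (15) with $\varrho=\rho$ gives $\sqrt{W(x)/\mu}\le1+(x-1)T$ for $x\ge1$. At $x=x_1$, this yields
$$(x_1-1)T\ge\sqrt\kappa/2-1\ge\sqrt\kappa/4\ge1.\tag{16}$$
The point $x_0=1+1/T$ therefore satisfies $x_0\le x_1$, and the same inequality gives $W(x_0)\le4\mu$.

*Step 3: the effect of the perturbation.* Assume $0<\delta\le\kappa^{-1/4}$. Put $b=\delta^2$ and $b'=\mu/\delta^2$, so that $b\le b'$. By Step 1 and Lemma 3(b), $W$ maps $\{|z|>1\}$ into
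$$\Omega=\{\operatorname{Re}w>-b'\}\setminus\big((-\infty,0]\cup\mathbb D[-b,0]\big).$$
Let $\Psi(w)=w^2(w+4b')/(w+b/4)$. Direct expansion gives
$$|w+b/4|^2\operatorname{Im}\Psi(w)=\operatorname{Im}w\cdot\Big[(4b'+2\operatorname{Re}w)\Big(|w|^2+\frac b2\operatorname{Re}w\Big)-\frac b4|w|^2\Big].$$
On $\Omega$ we have $|w|^2+b\operatorname{Re}w>0$ and $4b'+2\operatorname{Re}w>2b'$. The bracket thus exceeds $(b'-b/4)|w|^2>0$. So on $\Omega$, $\Psi$ is real only at real points. Those points are positive, and there
$$w^2\le\Psi(w)\le16(b'/b)w^2.$$

Hence $\Psi\circ W$ omits $(-\infty,0]$, and $\operatorname{Re}\sqrt{\Psi\circ W}$ is positive and harmonic on $\operatorname{Re}z>1$. Applying (15) with $\varrho=1$,
$$(x_1-1)T=\frac{x_1-1}{x_0-1}\ge\frac{W(x_1)}{4\sqrt{b'/b}\;W(x_0)}\ge\frac{\delta^2\kappa^{3/2}}{64}.\tag{17}$$

For $\delta>\kappa^{-1/4}$, apply (17) to the subclass with perturbation bound $\kappa^{-1/4}$. Combining with (16), for every $\delta$,
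$$T\ge\frac\Gamma6\max\Big\{\frac{\sqrt\kappa}4,\ \frac{\min\{\kappa,\delta^2\kappa^{3/2}\}}{64}\Big\}\ge\frac\Gamma{768}\min\{\kappa,\kappa_1\sqrt\kappa\}.\qquad\square$$

### Proof of Theorem 3

Both families contain gradient descent. By Theorem 2, we therefore have $\sqrt\kappa\lesssim T_{\rm HB},T_{\rm NAG}\lesssim\kappa$.

*Lower bounds.* Let $\delta>0$, and let (4) with $\alpha\in\{0,\beta\}$ have rate $\rho$. The characteristic polynomial of $A+\zeta BC$ is
$$\Pi_\zeta(z)=(z-1)(z-\beta)+\eta\zeta\big((1+\alpha)z-\alpha\big).$$
The roots $z_1,z_2$ of $\Pi_\mu$ have modulus at most $\rho$. They satisfy $(1-z_1)(1-z_2)=\eta\mu$ and
$$a\le1-z_1z_2\le|1-z_1|+|1-z_2|.$$
One of them is thus within $2\eta\mu/a$ of $1$, which gives
$$\frac1{1-\rho}\ge\frac{a\kappa}{2\eta}.\tag{18}$$

Next, take a nonreal $\zeta\in\mathbb D[1/\kappa_1,1]$. A root $z$ of $\Pi_\zeta$ with $|z|\ge1$ would give $S(z)=\zeta/(\zeta-1)$. Its real part is at most $1/(1-\kappa_1)=-\mu/\delta^2$, contrary to Lemma 3(b). So both roots lie in the open unit disk.

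The sum of the roots of $\Pi_{t\zeta}$ is unbounded as $t\to\infty$. By continuity, for some $t\ge1$ there is a root with $|z|=1$. Dividing $\Pi_{t\zeta}(z)=0$ by $z$ and taking imaginary parts,
$$t\eta\,\big|\operatorname{Im}\big[\zeta(1+\alpha-\alpha\bar z)\big]\big|=|\operatorname{Im}(z+\beta\bar z)|\le a.$$

For HB, choose $\zeta$ at the top of the disk. Then $a/\eta\ge(1-1/\kappa_1)/2$, and (18) gives $T_{\rm HB}\ge\frac18\min\{\kappa,\delta^2\kappa^2\}$.

For NAG with $\delta\ge3\kappa^{-1/2}$, we have $\kappa_1\ge10$, so the disk contains $\zeta=(1+i)/4$. The number $1+\beta-\beta\bar z$ has modulus at least $1$ and argument in $[-\pi/6,\pi/6]$. Hence $a/\eta\ge|\zeta|\sin(\pi/12)>1/11$, and (18) gives $T_{\rm NAG}\ge\kappa/22$.

*Upper bound for NAG.* Let $\delta\le c\kappa^{-1/2}$, and take $\eta=c$ and $a=1/(2\sqrt\kappa)$. Then $\beta\ge7/8$, $h\ge c$, and $3\eta/h=3/(\beta(1+2\beta))<5/4$. Also $\eta\delta^2\kappa/h^2\le c$ and $\eta\delta^2/a^2\le4c^3$. Thus $\epsilon\le5/4+O(c)$ in Lemma 2. For a small fixed $c$, the lemma applies and gives $T_{\rm NAG}\lesssim T_0\lesssim\sqrt\kappa$.

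*Upper bound for HB.* Let $a=\kappa^{-1/2}+c_1\delta^2\kappa$, where $c_1\ge1$ is an absolute constant chosen below. If $a>1/2$, then $\delta^2\kappa\ge1/(4c_1)$, and gradient descent gives the claim. Otherwise take $\eta=1/2$, $\beta=1-a$ and $\rho=1-\mu/(4a)$, so that $\rho\ge1-a/4\ge7/8$. By (11),
$$\theta_{k+1}-(1+\beta)\theta_k+\beta\theta_{k-1}+\tfrac12H\theta_k=-\tfrac12e_k.$$

For an eigenvalue $\lambda$ of $H$, let $F_\lambda(z)=z+\beta/z-1-\beta+\lambda/2$. At $z=\rho e^{i\varphi}$,
$$
\begin{aligned}
\operatorname{Re}F_\lambda&=\lambda/2-(1-\rho)(1-\beta/\rho)-(\rho+\beta/\rho)(1-\cos\varphi),\\
\operatorname{Im}F_\lambda&=(\rho-\beta/\rho)\sin\varphi.
\end{aligned}
$$
Here $0\le(1-\rho)(1-\beta/\rho)\le\lambda/4$ and $\rho-\beta/\rho\ge a/2$. There are three cases:

- If $1-\cos\varphi\le\lambda/16$, then $\operatorname{Re}F_\lambda\ge\lambda/8$.
- If $1-\cos\varphi\ge1$, then $\operatorname{Re}F_\lambda\le-1/4$.
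- Otherwise $\sin^2\varphi\ge\lambda/16$, so $|\operatorname{Im}F_\lambda|\ge a\sqrt\lambda/8$.

Thus $|F_\lambda|\ge\frac18\min\{\lambda,a\sqrt\lambda\}$ on $|z|=\rho$. The zeros of $F_\lambda$ lie strictly inside this circle. Indeed, nonreal zeros have modulus $\sqrt\beta<\rho$, while $F_\lambda>0$ on $[\rho,\infty)$ and $F_\lambda<0$ on $(-\infty,-\rho]$.

Put $\omega=(a\kappa)^{-1/2}\le1$ and $\Lambda=\omega I+H$. For a sequence $w$, let $\|w\|_{\rho,k}^2=\sum_{j\le k}\rho^{-2j}\|w_j\|^2$. Since $1/a\le\sqrt\kappa$, on the circle $|z|=\rho$ we have
$$\frac{(\omega+\lambda)^2}{|F_\lambda|}\lesssim\omega^2\kappa+\frac1a=\frac2a.$$
Parseval's identity and causality now give
$$\|\Lambda\theta\|_{\rho,k}\le R_0+\frac{c_2}a\|\Lambda^{-1}e\|_{\rho,k},\tag{19}$$
where $c_2$ is absolute and $R_0<\infty$ bounds the free response uniformly in $k$.

It remains to bound $e$. We have $\delta/(a\omega)=\delta\sqrt{\kappa/a}\le c_1^{-1/2}$, and in particular $\delta\le\omega$. With $X=\|\Lambda\theta_k\|$, equations (6) and (7) give in turn
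$$\|q_1\|\le X/\omega,\qquad\|q_2\|\le2X/\sqrt\omega,\qquad\|q_3\|\le3X/\sqrt\omega,$$
$$\|q_4\|\le\|H\theta_k\|+\|p_1\|+\|p_2\|+\|p_3\|\le7X.$$
Since $\|\Lambda^{-1}J^\top\|\le1/(2\sqrt\omega)$, equation (11) yields
$$\|\Lambda^{-1}e_k\|\le\|p_1\|+\frac{\|p_2\|+\|p_3\|}{2\sqrt\omega}+\frac{\|p_4\|}\omega\le\frac{11\delta}\omega\|\Lambda\theta_k\|.$$

Choose $c_1$ so that $11c_2c_1^{-1/2}\le1/2$. Then (19) gives $\|\Lambda\theta\|_{\rho,k}\le2R_0$ for all $k$, so HB has rate $\rho$. Hence $T_{\rm HB}\le4a\kappa\lesssim\sqrt\kappa+\delta^2\kappa^2$. □
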